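# Hodge Symmetry and the Multiplicity of the Learning Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity of a non-regular learning machine with $d$ parameters is $\lambda_1\log n-(m_1-1)\log\log n+O(1)$. The two constants are known to satisfy $\lambda_1\le d/2$ and $m_1\le d$ separately. We prove that they constrain each other through the sharp inequality $2\lambda_1+m_1-1\le d$. We also determine all pairs near this bound: those with $2\lambda_1>d-m_1$ are exactly the pairs with $2\lambda_1=d-m_1+1/N$, $N=1,2,\dots$. No non-degeneracy of the singularities is assumed. The proof regards the real parameter space as an integral cycle and applies Hodge symmetry and Galois conjugation to it.

## 1 Introduction

The Bayes learning of a hierarchical machine is governed by a learning coefficient $\lambda_1$ and its multiplicity $m_1$. Watanabe [16] showed that $0<\lambda_1\le d/2$ and $1\le m_1\le d$, and observed that such machines tend to have a smaller $\lambda_1$ and a larger $m_1$ than regular ones. This paper asks whether the second property forces the first. Given $d$ and $m_1$, how large can $\lambda_1$ be, and which values near the maximum occur?

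Let $p(x|w)$ be a model with parameter $w\in\mathbb R^d$, let $q(x)$ be the true density, and let $\varphi(w)$ be a prior density with support $W$. We put

$$h(x,w)=\log\frac{q(x)}{p(x|w)},\qquad H(w)=\int h(x,w)q(x)\,dx,$$

and suppose that $W_0=\{w\in W;\ H(w)=0\}$ is not empty. Let $-\lambda_1$ be the largest pole of

$$J(z)=\int H(w)^z\varphi(w)\,dw,$$

and let $m_1$ be its order. Under the conditions of [16][17], the stochastic complexity of $n$ samples is

$$F(n)=\lambda_1\log n-(m_1-1)\log\log n+O(1).\tag{1}$$

Two extreme cases of our question are accessible from earlier work. The values $2\lambda_1>d-1$ can be read off from the splitting lemma, since the Hessian of $H$ then has corank at most one. If $m_1=d$ and $H$ is a polynomial, a theorem of Laeremans and Veys [8] shows that $1/\lambda_1$ is an integer; see also [10][12] on poles of maximal order.

For intermediate multiplicities, the closest result is a complex one. Saito [13] proved that if the largest root $-\alpha$ of the reduced b-function has multiplicity $m$, then $2\alpha+m-1\le d$. This does not answer the real question, because $\lambda_1$ can exceed $\alpha$. For example, $(w_1^2+w_2^2+w_3^2)^2+w_1^6+w_2^6+w_3^6$ has $\alpha=2/3$ and $\lambda_1=3/4$, and $3/4$ is not even a spectral number [7][14]. Semicontinuity and inversion of adjunction, two main tools in the complex case, also fail for real thresholds [6].

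We work instead with the vanishing cycle attached to a real integral, following Malgrange [9] (see also [1][3]), and with Varchenko's asymptotic Hodge structure [15]. Hodge symmetry pairs the exponents of this cycle, while positivity of $H$ bounds both members of a pair from below. The integrality of the cycle then makes the largest values of $\lambda_1$ discrete.

## 2 Main Results

We write $A\asymp B$ when $A/B$ lies between two positive constants. Suppose $H$ is analytic near a zero $w$ and does not vanish identically. By resolution of singularities [2][5], there are a rational number $\lambda(w)>0$ and an integer $m(w)\ge1$ such that

$$\int_Ue^{-\tau H}\asymp\tau^{-\lambda(w)}(\log\tau)^{m(w)-1}\qquad(\tau\to\infty)\tag{2}$$

for every small neighborhood $U$ of $w$. We call $(\lambda(w),m(w))$ the *local pair*. One pair is *more singular* than another if it makes (2) asymptotically larger. Comparable functions have the same local pair.

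We use three assumptions.

(A.1) The prior belongs to $C_0^\infty$. The function $H\ge0$ is analytic and not identically zero on a connected open set containing $W$.

(A.2) The prior is positive at one or more of the most singular points of $W_0$.

(A.3) Near $W_0$, the map $w\mapsto h(\cdot,w)\in L^2(q)$ is analytic and $H(w)\asymp\int h(x,w)^2q(x)\,dx$.

Under (A.1) and (A.2), $(\lambda_1,m_1)$ is the most singular local pair on $W_0$. Let $\Sigma$ be the set of points where $\varphi>0$ and the local pair is $(\lambda_1,m_1)$. Let $s$ be the Hausdorff dimension of $\Sigma$, which is an integer.

**Theorem 1** *Assume (A.1), (A.2) and (A.3). Then either $2\lambda_1\le d-s-m_1$, or*

$$2\lambda_1=d-s-m_1+\frac1N\tag{3}$$

*for a positive integer $N$. Conversely, for all integers $m_1\ge1$, $s\ge0$, $d\ge m_1+s$ and $N\ge1$, some machine satisfying the three assumptions attains (3).*

**Remarks.** (1) Assumption (A.2) holds if $\varphi>0$ on $W_0$. It is needed even for $\lambda_1\le d/2$: if $H=w^2$ and $\varphi\asymp w^2$ near the origin, then $\lambda_1=3/2$. (2) Assumption (A.3) holds for analytic regression functions with Gaussian noise and compactly supported inputs. It also holds for analytic models with positive probabilities on a finite set.

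By Theorem 1, each $\log\log n$ subtracted in (1) comes with a saving of at least $\frac12\log n$ over a regular model. The theorem also forbids many pairs that obey this bound. For instance, under our assumptions no machine with four parameters has $F(n)=\frac56\log n-2\log\log n+O(1)$.

Most of the conclusion holds for arbitrary non-negative analytic functions.

**Theorem 2** *Assume (A.1) and (A.2), where $H$ need not come from a statistical model. Then*

$$2\lambda_1+(m_1-1)+s\le d.\tag{4}$$

*If $2\lambda_1>d-s-m_1$, then $2\lambda_1=d-s-m_1+2/\ell$ for an integer $\ell\ge2$.*

Theorem 2 is proved in Section 3 and Theorem 1 in Section 4. From now on we write

$$\lambda=\lambda_1,\qquad m=m_1,\qquad D=d-s-m+1,$$

and $\equiv$ means congruence modulo $\mathbb Z$.

## 3 Hodge Symmetry

### 3.1 Pairs of exponents

A holomorphic germ $G$ at $0\in\mathbb C^\nu$ is called a *phase* if $G(0)=0$, the origin is an isolated critical point, and $\operatorname{Re}G>0$ at the other real points near the origin. Let $\Omega\subset\mathbb R^\nu$ be a small ball centered at the origin. For a holomorphic germ $\psi$ there is an asymptotic expansion

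$$Z_\psi(\tau)=\int_\Omega e^{-\tau G(w)}\psi(w)\,dw\sim\sum_{\alpha>0}\tau^{-\alpha}R_{\alpha,\psi}(\log\tau),$$

with rational exponents $\alpha$ and polynomials $R_{\alpha,\psi}$. Let $\mathcal E(G)$ be the set of $\alpha$ such that $R_{\alpha,\psi}\ne0$ for some $\psi$. It suffices to use monomials $\psi$, because by the Łojasiewicz inequality $\operatorname{Re}G$ dominates a power of $|w|$ on $\Omega$.

**Lemma 1** *Let $G$ be a phase in $\nu$ variables. Suppose that some $R_{c,\psi}$ is non-zero and has degree at least $m-1$. Then for every integer $k$ prime to the denominator of $c$, there exist $\alpha,\beta\in\mathcal E(G)$ with*

$$\alpha\equiv kc,\qquad\beta\equiv-kc,\qquad\alpha+\beta\le\nu-m+1.$$

The proof uses three known results. Let $V$ be the reduced complex cohomology of the Milnor fiber of $G$ in degree $\nu-1$. The monodromy is defined over $\mathbb Q$ and its eigenvalues are roots of unity. Let $L$ be the logarithm of its unipotent part, which is also defined over $\mathbb Q$. Let $V_\alpha$ be the generalized eigenspace for $e^{-2\pi i\alpha}$, and let $\pi_\alpha$ be the projection onto it.

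(F.1) ([9], [1, Ch. 10]) For a germ $\omega=\psi\,dw$ of a holomorphic $\nu$-form, the class of $\omega/dG$ on the fiber $G=t$ has an expansion

$$[\omega/dG]=\sum_{\alpha>0}t^{\alpha-1}\exp\Big(-\frac{\log t}{2\pi i}L\Big)A_\alpha(\omega),\qquad A_\alpha(\omega)\in V_\alpha .$$

(F.2) ([9], [1, Ch. 11]) Since $\operatorname{Re}G>0$ on $\partial\Omega$, the chain $\Omega$ determines an integral homology class $\gamma$ of the Milnor fiber. Regarding $\gamma$ as a linear form on $V$, we have, up to an exponentially small error,

$$Z_\psi(\tau)=\int_0^\epsilon e^{-\tau t}\,\gamma([\omega/dG])\,dt .$$

(F.3) ([15], [1, Ch. 13]; see also [4, Ch. 10]) Let $\mathcal F^r$ be spanned by the first non-zero coefficients $A_\alpha(\omega)$ of those forms whose first exponent satisfies $\alpha\le\nu-r$. Let $\mathcal W$ be the weight filtration of $L$, with center $\nu_0=\nu$ on $V_0$ and $\nu_0=\nu-1$ on the other eigenspaces. Thus, in a Jordan block of size $e$ generated by $v$, the vector $L^jv$ has weight $\nu_0+e-1-2j$. Then $\mathcal F$ induces a pure Hodge structure of weight $j$ on $\mathcal W_j/\mathcal W_{j-1}$ for every $j$.

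*Proof of Lemma 1.* The Laplace transform of $t^{\alpha-1}(\log t)^l$ is $(d/d\alpha)^l\{\Gamma(\alpha)\tau^{-\alpha}\}$. By (F.1) and (F.2), therefore, $R_{\alpha,\psi}\ne0$ exactly when $\gamma(L^lA_\alpha(\omega))\ne0$ for some $l$, and its degree is the largest such $l$.

Let $l$ be the largest integer such that $\gamma\circ L^l$ is non-zero on $V_c$. By hypothesis $l\ge m-1$. An automorphism of $\overline{\mathbb Q}$ that sends $e^{-2\pi ic}$ to $e^{-2\pi ikc}$ carries the $\overline{\mathbb Q}$-points of $V_c$ onto those of $V_{kc}$. It commutes with $L$ and $\gamma$, since both are rational. So the same $l$ is maximal for $V_{kc}$. Put

$$\eta=\gamma\circ L^l\circ\pi_{kc}.$$

Its complex conjugate is $\bar\eta=\gamma\circ L^l\circ\pi_{-kc}$.

The form $\eta$ is non-zero, and it vanishes on $\operatorname{Im}L+\operatorname{Ker}L^l$. A vector of a Jordan basis outside this subspace generates a block of size at least $l+1$. Hence $\eta$ vanishes on $\mathcal W_{\nu_0+l-1}$, where $\nu_0$ is the center for $V_{kc}$.

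Let $j\ge\nu_0+l$ be the first index such that $\eta$ is non-zero on $\mathcal W_j$. Then $\eta$ descends to $\mathcal W_j/\mathcal W_{j-1}$ and is non-zero on a Hodge component of some type $(r,r')$ with $r+r'=j$. It follows that $\eta$ is non-zero on $\mathcal F^r$ and $\bar\eta$ is non-zero on $\mathcal F^{r'}$. By (F.3), there are forms $\omega,\omega'$ and exponents

$$\alpha\le\nu-r,\qquad\beta\le\nu-r'$$

such that $\eta(A_\alpha(\omega))\ne0$ and $\bar\eta(A_\beta(\omega'))\ne0$. These exponents lie in $\mathcal E(G)$, are congruent to $kc$ and $-kc$, and satisfy

$$\alpha+\beta\le2\nu-\nu_0-l.\tag{5}$$

If $c$ is an integer, the right side is $\nu-l$. Otherwise it is $\nu-l+1$, but (5) is strict because $\alpha$ is not an integer. Since $\alpha+\beta$ is an integer, we have $\alpha+\beta\le\nu-l\le\nu-m+1$ in both cases. ∎

### 3.2 Reduction to an isolated singularity

The function $H$ is usually not a phase. The next two lemmas replace it by one, without changing $(\lambda,m)$.

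**Lemma 2** *Let $G_1,\dots,G_r$ be holomorphic germs that vanish to order at least two at the origin and have no other common zero nearby. Then $G_t=\sum t_jG_j$ has an isolated critical point for almost every $t\in\mathbb R^r$.*

*Proof.* The map $(w,t)\mapsto G_t(w)$ is a submersion for $w$ in a punctured complex ball and $t\in\mathbb C^r$. By Sard's theorem, there is a $t$ for which $0$ is a regular value of $G_t$ on the punctured ball. Since $G_t$ vanishes on its critical locus near the origin, its Milnor number $\mu_0$ is finite. Having Milnor number at most $\mu_0$ is a Zariski open condition on $t$. Its complement is thus a proper algebraic subset, which meets $\mathbb R^r$ in a null set. ∎

**Lemma 3** *There is an affine subspace of dimension $d-s$, with origin at a point of $\Sigma$, with the following property. If $H_0$ is the restriction of $H$ to it and $M$ is a large integer, then*

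$$H_*(w)=H_0(w)+\sum_{j=1}^{d-s}w_j^{2M}$$

*has local pair $(\lambda,m)$ at the origin.*

*Proof.* Cover $\Sigma$ by countably many open sets $U\subset\{\varphi>0\}$ over which $H$ has a resolution $g$. The map $g$ is proper and is an isomorphism outside the zeros of $H$. In coordinates centered at any point,

$$H(g(u))\asymp\prod u_j^{2k_j},\qquad|\det g'(u)|\asymp\prod|u_j|^{a_j-1}.$$

All ratios $a_j/(2k_j)$ are at least $\lambda$, and at most $m$ of them equal $\lambda$. The points where $m$ of them equal $\lambda$ form an analytic submanifold $S$ of codimension $m$, and $g(S)=\Sigma\cap U$. The dimension of $g(S)$ is the maximal rank of $g|_S$. We choose $U$ so that this rank is $s$.

Take a point of $S$ where the rank is $s$ and through which no further divisor passes. After reordering the parameters, there are coordinates $(u,v,z)\in\mathbb R^m\times\mathbb R^{d-m-s}\times\mathbb R^s$ near this point such that

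$$S=\{u=0\},\qquad g(u,v,z)=(X(u,v,z),z).$$

As the rank on $S$ is $s$, the point $X_0(z)=X(0,v,z)$ does not depend on $v$. For fixed $z$, the map $(u,v)\mapsto X$ is injective where all $u_j\ne0$. In multi-index notation, with $a=2\lambda k$,

$$H(X,z)\asymp u^{2k},\qquad\Big|\det\frac{\partial X}{\partial(u,v)}\Big|\asymp|u^{a-1}|,\qquad|X-X_0(z)|\le C\max_j|u_j|.$$

Let $U'\times U''$ be a small product neighborhood of the image of the chosen point. By (2) and Fatou's lemma, almost every $z\in U''$ satisfies

$$\liminf_{\tau\to\infty}\ \tau^\lambda(\log\tau)^{1-m}\int_{U'}e^{-\tau H(X,z)}dX<\infty.$$

Fix such a $z$ near the chosen point and put $H_0(w)=H(X_0(z)+w,z)$. Since $H_*\ge H_0$, the local pair of $H_*$ is no more singular than $(\lambda,m)$.

For the opposite bound, take $M\ge2\sum k_j$. Consider the region where the $u_j$ are small and positive and $(\max u_j)^2\le\min u_j$. There

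$$|X-X_0(z)|^{2M}\le C(\min u_j)^M\le Cu^{2k},$$

so $H_*\le Cu^{2k}$. In the variables $r_j=-\log u_j$, the region is the far part of the cone $\max r_j\le2\min r_j$, and $u^{a-1}du$ becomes $e^{-2\lambda k\cdot r}dr$. The part of this cone with $\log\tau\le2k\cdot r\le\log\tau+1$ has volume $\asymp(\log\tau)^{m-1}$, and $\tau H_*$ is bounded on it. It therefore contributes at least a positive multiple of $\tau^{-\lambda}(\log\tau)^{m-1}$ to the integral of $e^{-\tau H_*}$. ∎

### 3.3 Proof of Theorem 2

By Lemma 2, we can choose positive $t_j$ so that $G=t_0H_0+\sum t_jw_j^{2M}$ is a phase in $d-s$ variables. Since $G\asymp H_*$ at real points, Lemma 3 shows that $R_{\lambda,1}$ is non-zero of degree $m-1$. Since $G$ is real, $|Z_\psi|\le C_\psi Z_1$, so every element of $\mathcal E(G)$ is at least $\lambda$.

We apply this lower bound to both exponents in Lemma 1. For each $k$ prime to the denominator of $\lambda$, we obtain a number $\alpha_k$ with

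$$\alpha_k\equiv k\lambda,\qquad\lambda\le\alpha_k\le D-\lambda.\tag{6}$$

In particular $2\lambda\le D$, which is (4).

Now suppose that $\lambda=(D-1)/2+\varepsilon$ with $0<\varepsilon\le1/2$, and let $\ell\ge2$ be the denominator of $\varepsilon$. The numbers $(-1)^{D-1}e^{2\pi ik\lambda}$ run through all Galois conjugates of $(-1)^{D-1}e^{2\pi i\lambda}=e^{2\pi i\varepsilon}$. By (6), each has the form $e^{2\pi i\xi}$ with $\varepsilon\le\xi\le1-\varepsilon$. One of them is $e^{2\pi i/\ell}$. Hence $\varepsilon\le1/\ell$, and so $\varepsilon=1/\ell$. ∎

## 4 Sums of Squares

For Theorem 1 we must exclude odd values of $\ell$. We use the familiar fact that the Kullback distance is locally comparable to a sum of squares; compare the appendix of [16].

**Lemma 4** *Assume (A.3). Near each $w_0\in W_0$ there is an analytic map $f$ into a Euclidean space such that $H\asymp|f|^2$.*

*Proof.* For $e\in L^2(q)$, put $f_e(w)=\langle h(\cdot,w),e\rangle$. The ring of analytic germs is Noetherian, so finitely many of these germs generate an ideal containing all the others. Let $f$ be the list of these generators. Then $|f(w)|\le C\|h(\cdot,w)\|$.

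For large integers $k$, the sets

$$\{e;\ |f_e(w)|\le k|f(w)|\text{ whenever }|w-w_0|<1/k\}$$

are closed, convex and symmetric, and they cover $L^2(q)$. By Baire's theorem, one of them contains a ball about zero. This gives $\|h(\cdot,w)\|\le C|f(w)|$ near $w_0$. ∎

We restrict this map to the subspace of Lemma 3 and append the components $w_j^M$. The result is a germ $f=(f_1,\dots,f_R)$ on $\mathbb R^{d-s}$. Its only complex zero near the origin is the origin, and $|f|^2$ has local pair $(\lambda,m)$. Put $c=2\lambda$.

We now adjoin $D$ variables $y$ and consider

$$G(w,y)=P(y)-i\,y\cdot Af(w)+\sum_jt_jf_j(w)^2.\tag{7}$$

Here $A$ is a real $D\times R$ matrix, the $t_j$ are positive, and $P$ is a positive definite form of even degree $\kappa$. Encoding an ideal by a function linear in new variables is the Cayley trick, which was used for b-functions in [11]. The following lemma is proved in the Appendix.

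**Lemma 5** *Suppose that $c<D$. There is a positive integer $K$, depending only on $f$, such that $Kc\in\mathbb Z$ and the following holds. For every even $\kappa\ge4$, with $\theta=1-1/\kappa$, some function (7) is a phase with these two properties.*

*(a) The leading term of $Z_1$ is a non-zero multiple of $\tau^{-c'}(\log\tau)^{m-1}$, where $c'=D+\theta(c-D)$.*

*(b) Every element of $\mathcal E(G)$ outside $\frac1{2K}\mathbb Z$ has the form*

$$D+\theta(b-D)+\frac j\kappa,\qquad b\in\tfrac1K\mathbb Z,\quad b\ge c,\quad j\in\mathbb Z_{\ge0}.\tag{8}$$

*Proof of Theorem 1.* By Theorem 2 we have $c\le D$, and $c=D$ is the case $N=1$ of (3). So let $D-1<c<D$, and write $D-c=N'/N$ in lowest terms. Then $N$ divides $K$. We must show that $c=D-1+1/N$. Suppose instead that

$$c>D-1+\frac1N.\tag{9}$$

Apply Lemma 5 with $\kappa=2KN'$. Since $\kappa-1$ is prime to $2KN$, the exponent

$$c'=D-\frac{\kappa-1}{2KN}$$

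has denominator $2KN$. Choose $k$ prime to $2KN$ with $kc\equiv1/N$. This is possible because every unit modulo $N$ lifts to a unit modulo $2KN$.

The phase $G$ has $d-s+D$ variables. Lemma 1 therefore gives $\alpha,\beta\in\mathcal E(G)$ with

$$\alpha\equiv kc',\qquad\beta\equiv-kc',\qquad\alpha+\beta\le2D.\tag{10}$$

Both have denominator $2KN$, so both are of the form (8). Let $b_\alpha$ and $b_\beta$ be the corresponding values of $b$.

Because $K$ divides $\kappa$, multiplying (8) by $\kappa$ gives a number congruent to $-b$. Likewise $\kappa c'\equiv-c$. Thus (10) implies

$$b_\alpha\equiv\frac1N,\qquad b_\beta\equiv-\frac1N.$$

Both numbers are at least $c$. By (9), $b_\alpha\ge D+1/N$ and $b_\beta\ge D-1/N$, and therefore

$$\alpha\ge D+\frac\theta N,\qquad\beta\ge D-\frac\theta N.$$

By (10) these are equalities. Hence $kc'\equiv\theta/N$.

The integer $k+2K$ satisfies the same conditions as $k$, since $2KN$ and $2K$ have the same prime factors and $Kc\in\mathbb Z$. So $(k+2K)c'\equiv\theta/N$ as well. Then $2Kc'$ is an integer, although $c'$ has denominator $2KN$ with $N>1$. This contradiction proves (3).

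For the converse, let $q$ be the standard normal density on $\mathbb R^D$. Let $p(x|w)$ be the normal density with identity covariance and mean

$$f(w)=\big((w_1\cdots w_m)^N,\ w_{m+1},\dots,w_{d-s}\big),$$

and take $\varphi\in C_0^\infty$ with $\varphi(0)>0$. Then $H=|f|^2/2$ and $\|h(\cdot,w)\|^2=|f|^2+|f|^4/4$, so (A.1) and (A.3) hold.

The integral (2) factorizes. At a zero of $H$ where exactly $j$ of $w_1,\dots,w_m$ vanish, the local pair is

$$\Big(\frac1{2N}+\frac{d-s-m}2,\ j\Big).$$

Hence (A.2) holds, $\Sigma$ is a non-empty open subset of $\{w_1=\dots=w_{d-s}=0\}$, and (3) is attained. ∎

**Example.** Equality in (4) is also attained by perceptrons. Consider a network with $r$ outputs and Gaussian noise, in which the $j$-th output is a chain

$$a_{d_j}\tanh(a_{d_j-1}\cdots\tanh(a_1x)\cdots)$$

with its own $d_j$ weights. Let the input have a compactly supported density, let the true function be zero, and let $\varphi(0)>0$. Each chain contributes a term comparable to $(a_1\cdots a_{d_j})^2$ to $H$. Thus $2\lambda_1=r$ and $m_1-1=\sum(d_j-1)=d-r$, so that $2\lambda_1+m_1-1=d$.

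## 5 Conclusion

A large multiplicity forces a small learning coefficient. Each logarithm in the marginal likelihood, and each dimension of the most singular locus, lowers the largest possible coefficient by one half. Within one half of that maximum, the coefficients of learning machines are exactly those in (3). We have not classified the smaller values. We also do not know whether odd $\ell$ occurs in Theorem 2 for functions that are not comparable to sums of squares.

## Appendix

We prove Lemma 5 in four steps. As in [16], the method is to pass through the density of states.

**Step 1: choice of the phase.** Let $g$ be a resolution of $|f|^2$. In a chart centered at a point of $g^{-1}(0)$, we have

$$f(g(u))=u^k\tilde f(u),\qquad|\det g'(u)|=|u^{a-1}|\times(\text{a positive analytic function}),$$

where $\tilde f$ is analytic and nowhere zero. Indeed, an analytic function bounded by $C|u^k|$ is divisible by $u^k$. Here $k\ne0$, and $a_j=1$ whenever $k_j=0$.

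All ratios $a_j/k_j$ are at least $c$. At most $m$ of them equal $c$, and exactly $m$ do at some point. Finitely many charts cover $g^{-1}(0)$, and we let $K$ be a common multiple of their non-zero $k_j$.

Take $P(y)=t_0(\sum y_l^2)^{\kappa/2}+\sum\varepsilon_ly_l^\kappa$. By Lemma 2, the function (7) has an isolated critical point for almost all real $(t,\varepsilon,A)$. By the transversality theorem, for almost all $A$, zero is a regular value of $A\tilde f$ on every coordinate stratum of every chart. We choose parameters with both properties, with all $t_j>0$, and with $P$ close to $|y|^\kappa$. Then $G$ is a phase.

For a multi-index $\mu$, define the Schwartz function

$$\Phi_\mu(v)=\int_{\mathbb R^D}y^\mu e^{-P(y)+iy\cdot v}dy.$$

Its moments are multiples of the derivatives of $y^\mu e^{-P(y)}$ at zero. They therefore vanish except in degrees $|\mu|+\kappa r$, $r=0,1,\dots$. The function $\Phi_0$ is real, and

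$$\int_0^\infty\Phi_0(\xi v)\,\xi^{c-1}d\xi>0\qquad(|v|=1).\tag{11}$$

To see this, first let $P=|y|^\kappa$. Then $\Phi_0$ is radial, so the left side of (11) is a positive multiple of $\int\Phi_0(v)|v|^{c-D}dv$. Since $0<c<D$, the formula for the Fourier transform of the Riesz kernel turns this into a positive multiple of $\int e^{-P(y)}|y|^{-c}dy$. By continuity, (11) persists for $P$ close to $|y|^\kappa$.

**Step 2: the density of states.** Put

$$\rho=\Big(\sum t_jf_j^2\Big)^{1/2},\qquad B=Af/\rho.$$

Let $\chi(w)\ge0$ be a smooth cutoff with small support, equal to one near the origin. Consider a monomial amplitude $y^\mu\psi(w)$. Integrating first in $y$, we find that its Laplace integral equals $\tau^{-(D+|\mu|)/\kappa}Y(\tau)$ up to an exponentially small error, where

$$Y(\tau)=\int_0^\infty I(\tau^\theta t,t)\,e^{-\tau t^2}dt,\qquad I(\xi,t)=\int\delta(t-\rho(w))\,\Phi_\mu(\xi B(w))\,\psi(w)\chi(w)\,dw.$$

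Write $n_r=D+|\mu|+\kappa r$. We claim that as $t\to0$, uniformly in $\xi\ge0$,

$$I(\xi,t)\sim\sum_{b\in\frac1K\mathbb Z,\ b\ge c}\ \ \sum_{0\le l<d}I_{b,l}(\xi)\,t^{b-1}(-\log t)^l,\tag{12}$$

where each $I_{b,l}$ is bounded and continuous and has an asymptotic expansion in the powers $\xi^{-n_r}$ as $\xi\to\infty$.

On the resolution, $\rho=|u^k|\rho_0(u)$ with $\rho_0$ positive and analytic, and $B=\pm A\tilde f/\rho_0$. The sign is constant on each orthant. We cover $g^{-1}(0)$ by finitely many small charts of two kinds.

In a chart of the first kind, $|B|$ is bounded away from zero. In a chart of the second kind, $A\tilde f$ vanishes at the center. By transversality, the $D$ components of $z=A\tilde f/\rho_0$ and the $u_j$ with $k_j>0$ are then part of a coordinate system. In either kind of chart we absorb $\rho_0$ into one $u_j$ with $k_j>0$, so that $\rho=|u^k|$.

Take a partition of unity, split the charts into orthants, and integrate out the coordinates that do not appear in $u^k$. Then $I$ becomes a finite sum of integrals

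$$\int_{u\ge0}\delta(t-u^k)\,u^{a-1}\,\Theta(\xi,u)\,du.\tag{13}$$

The functions $\Theta(\xi,\cdot)$ have a common compact support, and they are bounded and continuous in $\xi$ in every $C^j$ norm. In charts of the first kind they decrease rapidly as $\xi\to\infty$. In charts of the second kind,

$$\Theta(\xi,u)=\int\Phi_\mu(\pm\xi z)\,\tilde\psi(u,z)\,dz$$

with $\tilde\psi\in C_0^\infty$. Taylor's formula in $z$ and the vanishing of moments give an expansion in the powers $\xi^{-n_r}$. Both statements about large $\xi$ hold in every $C^j$ norm.

The Mellin transform of (13) is $\int u^{k\zeta+a-1}\Theta\,du$. Integration by parts shows that it is meromorphic in $\zeta$, with poles in $\bigcup_j-(a_j+\mathbb Z_{\ge0})/k_j$. It also shows rapid decrease in vertical strips, with bounds given by $C^j$ norms of $\Theta$. Mellin inversion therefore gives the usual expansion of (13) in the terms $t^{b-1}(\log t)^l$ [1, Ch. 7][17, Ch. 4]. The coefficients are linear in $\Theta$, and both they and the remainders are bounded by $C^j$ norms of $\Theta$. This proves (12).

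**Step 3: proof of (b).** A remainder $O(t^{b_0-1})$ in (12) contributes $O(\tau^{-b_0/2})$ to $Y$, so we may treat the terms one at a time. Put $t=\tau^{-1/2}v$ and $\Lambda=\tau^{\theta-1/2}$, which tends to infinity since $\kappa\ge4$. The term $(b,l)$ contributes $\tau^{-b/2}$ times a polynomial in $\log\tau$, whose coefficients are multiples of the integrals

$$\int_0^\infty I_{b,l}(\Lambda v)\,e^{-v^2}v^{b-1}(\log v)^{l'}dv\qquad(l'\le l).\tag{14}$$

We show that (14) has an asymptotic expansion in the powers $\Lambda^{-b-2r}$ and $\Lambda^{-n_r}$, multiplied by powers of $\log\Lambda$. Given a positive integer $r_0$, write

$$I_{b,l}(\xi)=\mathbf 1_{\xi\ge1}\sum_{n_r\le b+2r_0}C_r\,\xi^{-n_r}+E(\xi),$$

where $E$ is bounded and is $O(\xi^{-b-2r_0-\epsilon})$ for some $\epsilon>0$.

In the integral containing $E$, replace $e^{-v^2}$ by its Taylor polynomial with error $O(v^{2r_0})$. This produces the powers $\Lambda^{-b-2r}$ for $r<r_0$ and an error $O(\Lambda^{-b-2r_0})$, all up to logarithms. Each of the other integrals is

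$$C_r\Lambda^{-n_r}\int_{1/\Lambda}^\infty e^{-v^2}v^{b-n_r-1}(\log v)^{l'}dv.$$

Splitting it at $v=1$ and integrating the power series of $e^{-v^2}$ over $[1/\Lambda,1]$ gives only the stated powers.

Consequently, the exponents of $Y$ have the form $\theta b+r(2\theta-1)$ or $b/2+(\theta-\frac12)n_r$. After adding $(D+|\mu|)/\kappa$, these become

$$D+\theta(b-D)+\frac{|\mu|+r(\kappa-2)}\kappa\qquad\text{and}\qquad\frac{b+D+|\mu|+r(\kappa-2)}2.$$

The first has the form (8), and the second lies in $\frac1{2K}\mathbb Z$. This proves (b).

**Step 4: proof of (a).** Let $\mu=0$ and $\psi=1$. Since $n_r\ge D>c$, Step 3 shows that the smallest possible exponent of $Y$ is $\theta c$, and that only the terms with $b=c$ contribute to it. These terms have $l\le m-1$.

In (13), the coefficient of $t^{c-1}(-\log t)^{m-1}$ vanishes unless $m$ of the ratios $a_j/k_j$ equal $c$. If these are the first $m$, the coefficient is a positive multiple of

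$$\int\Theta(\xi,0,\dots,0,u_{m+1},\dots)\prod_{j>m}u_j^{a_j-ck_j-1}du_j.$$

Thus $I_{c,m-1}(\xi)=\int\Phi_0(\xi B)\,d\sigma$, where $\sigma$ is a finite non-zero positive measure on the disjoint union of the closed orthants. In charts of the second kind, $|B|=|z|$ and the marginal of $\sigma$ in $z\in\mathbb R^D$ has bounded density. Since $c<D$, it follows that $\int|B|^{-c}d\sigma<\infty$.

Each $I_{c,l}(\xi)$ is $O((1+\xi)^{-D})$. The substitution $\xi=\tau^\theta t$, dominated convergence and Fubini's theorem now give

$$\lim_{\tau\to\infty}\frac{\tau^{\theta c}\,Y(\tau)}{(\theta\log\tau)^{m-1}}=\int_0^\infty I_{c,m-1}(\xi)\,\xi^{c-1}d\xi=\int|B|^{-c}\Big\{\int_0^\infty\Phi_0\Big(\xi\frac B{|B|}\Big)\xi^{c-1}d\xi\Big\}d\sigma.$$

This is positive by (11). Since $D/\kappa+\theta c=c'$, statement (a) follows. ∎
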